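# Stochastic Knapsack with Many Knapsacks: The Vanishing Benefit of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic knapsack problem with $m$ identical knapsacks and $n$ items whose sizes are independent, with known, arbitrary distributions. An adaptive policy chooses each item and its knapsack after seeing all earlier sizes. A nonadaptive policy is a fixed list, each item of which goes into a currently least-loaded knapsack. We prove that for $m\ge2$ some list obtains a $1-16(\ln m/m)^{1/3}$ fraction of the adaptive optimum. Thus the adaptivity gap tends to one as $m$ grows, uniformly in $n$ and in the distributions, with no extra capacity. The result covers every nonnegative reward that is nonincreasing in an item's start time. For explicit finite distributions and step-function rewards, a random list with this guarantee, up to a factor $1-\delta$, can be generated in polynomial time. The square-root rate familiar from other large systems is not attainable: the gap is at least $1+\Omega(m^{-2/5})$, even with deterministic values. For large $m$ and $m^K\le n\le \exp(m^{1/5})$, where $K$ is a constant, the gap is $1+\Theta(\sqrt{\ln n/m})$.

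*Key words:* stochastic knapsack; stochastic scheduling; list scheduling; adaptivity gap

## 1. Introduction.

In the stochastic knapsack problem of Dean, Goemans, and Vondrák [5], each item has a known value and a random size that is revealed when the item is inserted. Equivalently, jobs of uncertain duration run on one machine, and we collect the value of those finished by a deadline. An optimal policy may be a huge decision tree, yet a list fixed in advance always obtains a quarter of its value [5]. Some constant loss is unavoidable. The worst-case ratio is called the *adaptivity gap*.

Now suppose that there are $m$ machines. A fixed list is executed by giving the next job to the first machine that becomes free. Its only use of the realized sizes is this choice of machine. An adaptive policy can reorder jobs, discard them, and match each one to the exact time left on a machine. Does it keep a constant-factor advantage in a large system?

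The law of large numbers does not answer this question. It shows that a schedule with some spare machines is unlikely to be overloaded at a given moment. But the number of jobs is not bounded in terms of $m$, and their durations may span arbitrarily many scales, so overloads do occur. A list cannot drop jobs to recover from one. The resulting delay can spread to every machine, and an arbitrarily small delay can make a job worthless.

We show that the benefit of adaptivity nevertheless vanishes. We also show that the spreading of delays makes it vanish more slowly than $m^{-1/2}$.

### 1.1. Outline of results.

For $m\ge2$, let
$$\varepsilon(m,n)=\min\left\{16\Big(\frac{\ln m}{m}\Big)^{1/3},\ \sqrt{\frac{2\ln (mn)}{m}}+\frac1m\right\}.$$
Our main result, Theorem 5.2, says that a list can imitate any adaptive policy when sizes are independent. Given the policy, there is a random list such that, for every item $j$ and every time $t$,
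$$\Pr[\text{the list starts } j\text{ by }t]\ \ge\ (1-\varepsilon(m,n))\Pr[\text{the policy starts } j\text{ by }t].$$
The same random list therefore works for a common deadline, individual deadlines, discounted values, and values correlated with the item's own size.

The second term of $\varepsilon(m,n)$ comes from a routine union bound, given in §3. The contribution is the first term, which does not involve $n$. Section 4 proves a deterministic statement about list scheduling, and §5 deduces that $O(m^{2/3}\ln^{1/3}m)$ spare machines keep any given item on schedule with high probability. This margin is optimal up to the logarithmic factor. Section 6 generates the list in polynomial time for explicit finite distributions and step-function rewards, losing a further factor $1-\delta$.

In §7 we prove a lower bound of $1+\Omega(\min\{\sqrt{\ln n/m},\,m^{-2/5}\})$ against all lists, for large $m$ and $n\ge m^K$. It uses unit capacities and deterministic values. Section 8 treats two neighboring models. A list that may skip items loses only $O(\sqrt{\ln m/m})$, whereas fixing each item's knapsack in advance can lose a constant fraction.

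These are asymptotic results, and we have not optimized constants. The first term of $\varepsilon(m,n)$ is below one only when $m/\ln m>4096$. We do not determine the worst-case exponent, which lies between $1/3$ and $2/5$.

### 1.2. Literature review.

For one knapsack, Dean et al. [5] bound the adaptivity gap by four, and Barak and Talgam-Cohen [1] give a lower bound of $1+1/e$. Dean [4] studies scheduling extensions. Bhalgat [2] gives an adaptive $(2+\varepsilon)$-approximation, and Bhalgat, Goel, and Khanna [3] obtain $1+\varepsilon$ with extra capacity. For correlated values, Gupta et al. [7] give a nonadaptive 8-approximation, and Ma [13] gives an adaptive $(2+\varepsilon)$-approximation in pseudopolynomial time.

Our relaxation is the time-indexed one used by Ma [13] and by Skutella, Sviridenko, and Uetz [16]. Sampling start times from such a relaxation and sorting by them also appears in [7, 16]. What is new here is the analysis of the resulting list.

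For minimizing total weighted completion time, the list policies of Möhring, Schulz, and Uetz [15] have guarantees that depend on the coefficients of variation. Hwang [11] shows that lists can lose a factor $\Omega(\log n)$ for total completion time on two machines.

Losses of order $\sqrt{\ln m/m}$ are known for prophet inequalities [8] and for reusable resources (Feng, Niazadeh, and Saberi [6]). There, a request that finds no free unit is turned away, so it delays nothing. In stationary queues with exponential service, a margin of order $\sqrt m$ governs the probability of delay [9]. We know of no earlier bound for lists that tends to one as a function of $m$ alone for arbitrary distributions.

## 2. Preliminaries.

### 2.1. Definition of the problem.

There are $m$ knapsacks, also called machines, and $n$ items. Item $j$ has a size $s_j\in[0,\infty)$, and the sizes are independent. The *load* of a knapsack is the total size placed in it. An item *starts* at $t$ if it is placed in a knapsack of load $t$, and it then *completes* at $t+s_j$.

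An item that starts at $t$ earns $r_j(t)$, where $r_j:[0,\infty)\to[0,\infty)$ is nonincreasing. An unused item starts at $\infty$ and earns zero.

The *stochastic multiple knapsack problem* is the case $r_j(t)=v_j\Pr[s_j\le1-t]$. Here an overflowing item earns nothing and makes its knapsack useless. More generally, a deadline $d_j$ and a random value $v_j$ correlated with $s_j$ give $r_j(t)=\mathbf E[v_j\mathbf 1\{t+s_j\le d_j\}]$.

**Definition 2.1 (Adaptive Policies).** An adaptive policy repeatedly selects an unused item and a knapsack, possibly at random, and then observes the item's size. $ADAPT$ is the supremum of the expected total reward of such policies.

This includes the usual nonpreemptive scheduling policies, which learn sizes later and gain nothing here from idle time.

**Definition 2.2 (Nonadaptive Policies).** A nonadaptive policy, or *list*, is a sequence of distinct items. Each in turn is placed in a least-loaded knapsack. $NONADAPT$ is the largest expected reward of a list. The *adaptivity gap* is the supremum of $ADAPT/NONADAPT$ over instances.

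For $m=1$ these are the notions of [5]. Appending unused items to a list never hurts.

### 2.2. Additional definitions and tools.

Number the items in list order, and let $S_j$ and $C_j=S_j+s_j$ be their start and completion times. By induction, the current loads are the $m$ largest completion times so far, padded with zeros. Hence
$$S_j=F_j,\qquad F_j:=\text{the $m$th largest of }C_1,\dots,C_{j-1}\quad(F_j:=0\text{ if }j\le m).\tag{1}$$
In particular, start times are nondecreasing along the list.

We use two standard tail bounds. If $X$ is a sum of independent indicators with $\mathbf E[X]\le\lambda$, and $0\le k\le m-\lambda$, then Bernstein's inequality gives
$$\Pr[X\ge\lambda+k]\le e^{-k^2/(2m)}.\tag{2}$$
If $X$ counts the heads in $2a$ fair coin tosses and $b$ is an integer in $[0,a/4]$, then [14, §7.3]
$$\Pr[X\ge a+b]\ge \tfrac1{15}e^{-8b^2/a}.\tag{3}$$

## 3. Bounding adaptive policies.

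We relax a policy by keeping only the distribution of each start time.

**Definition 3.1.** A *plan of width $\lambda$* consists of random variables $T_j\in[0,\infty]$, independent of each other and of the sizes, such that
$$\sum_j\Pr[T_j\le u<T_j+s_j]\le\lambda\qquad\text{for all }u\ge0.$$
Its *value* is $\sum_j\mathbf E[r_j(T_j)]$. We call $T_j$ the *planned start* of $j$ and $U_j=T_j+s_j$ its *planned end*.

**Lemma 3.1.** *For every adaptive policy there is a plan of width $m$ in which each $T_j$ is distributed as the start time of $j$ under the policy.*

*Proof.* The policy's start time for $j$ is a function of the other sizes and of the policy's coins, so it is independent of $s_j$. Draw the $T_j$ independently from these distributions. Each pair $(T_j,s_j)$ then has the same law as under the policy. Under the policy, each knapsack holds at most one item that starts by $u$ and completes after $u$. Take expectations. □

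**The randomized list algorithm.** The input is a plan of width $m$ and a number $\lambda\in[0,m]$.

- Reset each $T_j$ to $\infty$ independently with probability $1-\lambda/m$. This gives a plan of width $\lambda$.
- Sample the $T_j$. List the items with $T_j<\infty$ in nondecreasing order of $T_j$, breaking ties by index.

We call the output of the second step the *list of the plan*. It is independent of the sizes, and it is executed without idle time. Whenever $S_j\le T_j$, item $j$ earns at least its planned reward.

**Lemma 3.2.** *In the list of a plan of width $m-k$, where $0\le k\le m$, we have $\Pr[S_j>t\mid T_j=t]\le ne^{-k^2/(2m)}$ for all $j$ and $t<\infty$.*

*Proof.* Suppose that each item $i$ up to and including $j$ has fewer than $m$ predecessors with planned end after $T_i$. Then (1) gives $S_i\le T_i$ for all these items, by induction. Given $T_i$, the number of such predecessors is at most a sum of independent indicators with mean at most $m-k$. Apply (2) and a union bound. □

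## 4. A sufficient condition for starting on time.

To remove the dependence on $n$, we must tolerate overloads. This section is deterministic.

A *timetable* consists of sizes $s_j$ and planned starts $0\le T_1\le\dots\le T_n=t$. Fix an integer $k$ with $1\le k<m$, and let
$$N(u)=|\{j:T_j\le u<U_j\}|.$$
A time $u$ is *crowded* if $N(u)>m-k$. The set $O$ of crowded times is a finite union of maximal intervals $[\alpha,\beta)$, called *crowds*. The *weight* of a set $V$ is $\eta(V)=\int_{V\cap O}N(u)\,du$, and $\eta=\eta(O)$ is the total weight. Let $\beta(j)$ be the first uncrowded time at or after $T_j$.

For $x>0$, the *$x$-schedule* forbids items to start more than $x$ ahead of plan:
$$S_j=\max\{0,\ T_j-x,\ F_j\},\qquad C_j=S_j+s_j,$$
with $F_j$ as in (1). By induction, no item starts earlier than it does under the list. Write $L_j=S_j-T_j\ge-x$.

The first lemma bounds the total time during which some item is waiting.

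**Lemma 4.1.** *In the $x$-schedule, the set $Q=\bigcup_j[T_j-x,S_j)$ has measure at most $(mx+\eta)/k$.*

*Proof.* Let $B(u)=|\{j:S_j\le u<C_j\}|$. If $u\notin Q$, then every item with $T_j\le u+x<U_j$ has $S_j\le u<C_j$. So $B(u)\ge N(u+x)$.

If $u\in Q$ and $u\ge0$, let $j$ be the first item with $S_j>u$. Then $T_j-x\le u$, so $F_j=S_j>u$. Hence $m$ earlier items complete after $u$, and $B(u)\ge m$.

Both $B$ and $N$ have integral $\sum_js_j$, and $Q\subseteq[-x,\infty)$. Therefore
$$0\ge\int_Q\big(B(u)-N(u+x)\big)du\ge\int_Q\big(m-N(u+x)\big)du-mx\ge k|Q|-\eta-mx.\qquad\square$$

The second lemma traces a delay backward.

**Lemma 4.2.** *In the $x$-schedule, every item $h$ is the first member of a chain of items with decreasing indices such that:*

*(a) if $i$ comes next after $j$ in the chain, then $C_i\ge S_j$ and $U_i\le\beta(j)$;*

*(b) every member $i$ has $L_i\ge L_h-\eta$;*

*(c) the last member $i$ has $L_i=\max\{-T_i,-x\}$.*

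*In particular, $L_h\le\eta$.*

*Proof.* Stop at $j$ if $S_j=\max\{0,T_j-x\}$, which gives (c). Otherwise $m$ earlier items have $C_i\ge S_j$. At most $m-k$ of them have $U_i>\beta(j)$, since these are counted in $N(\beta(j))$. Continue with any other one, which gives (a).

Each step satisfies $L_j\le L_i+(U_i-T_j)$. The interval $[T_j,U_i)$, if nonempty, lies in $O\cap[T_i,U_i)$. Since $\sum_i|O\cap[T_i,U_i)|=\eta$, part (b) follows. Parts (b) and (c) give $L_h\le\eta$. □

Next, for $t>0$, we decompose time into open intervals called *windows*. The window of level 0 is $(0,t)$. A window $V$ is cut at the points that divide it into 24 equal parts. It is also cut at every $T_j$ or $U_j$ in $V$ for which $s_j>|V|/24$. The pieces are its children. Thus:

**(P)** If $V'$ is a child of $V$, then $|V'|\le|V|/24$, and every item with $T_j\in V'$ or $U_j\in V'$ has $s_j\le|V|/24$.

We stop at level $D=\lceil5m/k\rceil$. The windows of this level are the *leaves*, and $\Lambda$ is their number.

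**Lemma 4.3.** *Suppose that every leaf $W=(a,b)$ satisfies*

*(i) $N(a)$, $N(b)$, and the left limit $N(b^-)$ are at most $m-k$;*

*(ii) $\eta(W)\le|W|/(128\Lambda)$.*

*Then the list starts item $n$ by time $t$.*

The idea is to find a scale $x$ and a crowd that is responsible for a delay at that scale. The delay forces waiting at each of the $D$ levels around this crowd, which is more than Lemma 4.1 allows.

*Proof.* Suppose that the list starts item $n$ after $t$. By (i), and because $N$ is nonincreasing after $t$, every crowd $[\alpha,\beta)$ satisfies $a<\alpha<\beta<b$ for some leaf $(a,b)$.

*Step 1: Choosing the scale.* To *remove* a crowd $[\alpha,\beta)$, replace $T_j$ by $\beta$ and $U_j$ by $\max\{U_j,\beta\}$ for each item with $T_j\in[\alpha,\beta)$. The planned starts remain sorted, and item $n$ is untouched. Outside the crowd, $N$ is unchanged. Inside, it becomes at most $N(\alpha^-)\le m-k$. Each size decreases by at most the weight of the crowd.

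We keep the original windows. Property (P) survives, since any new endpoint lies in the same leaf as the item's old planned start.

Let $\mathcal T_x$ be the timetable obtained by removing all crowds in leaves of weight greater than $x/(8\Lambda)$. Its total weight is at most $x/8$. Call $x$ *bad* if the $x$-schedule of $\mathcal T_x$ starts item $n$ after $t$. All large $x$ are bad, since nothing is removed. For small $x$ no crowd remains, so $x$ is not bad by Lemma 4.2. Fix a bad $x$ such that $x/2$ is not bad.

From now on, unprimed symbols refer to the $x$-schedule of $\mathcal T_x$, and primed symbols to the $(x/2)$-schedule of $\mathcal T_{x/2}$. We have $T'_j\ge T_j$ and $0\le s_j-s'_j\le x/8$. Since every $L_j$ lies in $[-x,x/8]$,
$$C_i\ge S_j\quad\Longrightarrow\quad T_j\le U_i+2x.\tag{4}$$
Call $j$ *tight* if $L_j\ge-3x/4$. In that case $[T_j-x,\,T_j-3x/4)\subseteq Q$.

*Step 2: Two chains of tight items.* Start from item $n$, for which $S_n>S'_n$. Suppose that the current item $j$ has $S_j>S'_j$. Since $S'_j\ge\max\{0,T_j-x/2\}$, item $j$ is tight and $S_j=F_j>0$. At least $m$ earlier items have $C_i\ge S_j$, while fewer than $m$ have $C'_i>S'_j$. So some $i<j$ satisfies
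$$C_i\ge S_j>S'_j\ge C'_i.$$
If $s_i=s'_i$, then $S_i>S'_i$ and we continue from $i$. Otherwise we stop and put $h=i$. The items visited, read from $h$ up to $n$, form the *right chain*.

We have $S_h>S'_h-x/8$, so $L_h\ge-5x/8$. Since the size of $h$ changed, the point $u=T_h$ lies in a leaf $W$ of weight greater than $x/(16\Lambda)$. By (ii),
$$x<|W|/8.\tag{5}$$

The *left chain* is the chain that Lemma 4.2 gives for $h$. Its members are tight by (b). By (c), its last member has planned start at most $3x/4$.

*Step 3: A tight item at every level.* Let $V_0\supset\dots\supset V_D=W$ be the windows containing $u$, and let $\ell_d=|V_d|$. We claim that for each $d=1,\dots,D$, some tight item $j$ has
$$\ell_d/4\le|T_j-u|\le\ell_{d-1}/8.\tag{6}$$
Write $V_d=(a,b)$. We use $2x\le\ell_d/4$, which follows from (5), and $\ell_d\le\ell_{d-1}/24$.

Suppose first that $b-u\ge\ell_d/2$. Let $j$ be the first member of the right chain with $T_j\ge b$, and let $i$ be the member before it. Then $T_i\in V_d$, so (P) and (4) give
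$$\ell_d/2\le T_j-u\le\ell_d+\ell_{d-1}/24+2x\le\ell_{d-1}/8.$$

Otherwise $u-a\ge\ell_d/2$. Let $j$ be the last member of the left chain with $T_j>a$. If $T_j\le a+2x$, then $j$ satisfies (6). If not, then $T_j>2x$, so the chain continues to an item $i$ with $T_i\le a$. By (4), $U_i>a$. Also $U_i\le\beta(j)<b$, because crowds end strictly inside leaves. Hence (P) applies to $i$, and
$$\ell_d/2\le u-T_i\le\ell_d+\ell_{d-1}/24\le \ell_{d-1}/8.$$
This proves the claim.

By (5) and (6), the planned starts of these $D$ items are more than $x$ apart. So $|Q|\ge Dx/4$. Lemma 4.1 now gives $D\le(4m+\frac12)/k<5m/k$, a contradiction. □

## 5. A $(1+o(1))$-approximation for many knapsacks.

The windows depend on the realized sizes, but each is determined by at most $2D$ items. This permits a union bound, as in sample compression arguments [12].

**Theorem 5.1.** *Let $m\ge2$ satisfy $m/\ln m>4096$, and let $k=\lceil5(m^2\ln m)^{1/3}\rceil$. In the list of any plan of width $m-3k$,*
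$$\Pr[S_j>t\mid T_j=t]\le2/m\qquad\text{for all $j$ and all } t<\infty.$$

*Proof.* Put $\lambda=m-3k$, $y=(m/\ln m)^{1/3}>16$, and $p=e^{-k^2/(4m)}$. Then $k\ge5m/y$, $D\le y+1$, and $2D\le k$.

Condition on $T_j=t$. Consider the timetable formed by the predecessors of $j$, followed by $j$ with size zero. The size of $j$ does not affect $S_j$. Whether another item is present depends only on its own planned start. So $N(u)$ and $N(u^-)$ are sums of independent indicators with mean at most $\lambda$.

Suppose that we also condition on the planned starts and sizes of at most $2D$ items. Then $N(u)\le k+X$, where $X$ is again such a sum. Since $\mathbf E[X^2]\le\lambda^2+\lambda$, (2) and the Cauchy–Schwarz inequality give
$$\|N(u)\|_2\le m-\tfrac12,\qquad\Pr[N(u)>m-k]\le p^2,\qquad\mathbf E\big[N(u)\mathbf 1\{N(u)>m-k\}\big]\le mp.\tag{7}$$
The same holds for $N(u^-)$. If $t=0$, then $S_j>0$ requires $N(0)\ge m$, which has probability at most $p^2\le 1/m$. So assume $t>0$.

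We name windows as follows. Relative to an interval $V=(a,b)$, a *label* is one of two things:

- An integer $i\in\{0,\dots,24\}$. It names the grid point $a+i|V|/24$ and is always valid.
- An item $i$, together with a choice of $T_i$ or $U_i$. It names that point, and it is valid if $i$ is present, the point lies in $V$, and $s_i>|V|/24$.

A *description* is a sequence of pairs of labels. Begin with the interval $(0,t)$. The description is *valid* if each pair in turn is valid for the current interval and names points $c<c'$; the current interval then becomes $(c,c')$. Every leaf is named by a valid description of length $D$. Validity and the named interval depend only on the items mentioned.

Fix a description of length less than $D$. Condition on the items it mentions, and suppose that it is valid and names $V$. An item that supplies a valid label for $V$ is counted by $N$ at one of the 25 grid points of $V$. So the number $Y$ of valid labels is at most $25+2\sum_gN(g)$, summed over these points. By (7), $\mathbf E[Y^2]\le(50m)^2$.

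By induction, the expected number of valid descriptions of length $D$ is at most
$$Z=(50m)^{2D}.$$
In particular, $\Pr[\Lambda>mZ]\le1/m$.

Now condition in the same way on a valid description of length $D$, naming $W$. By (7), condition (i) of Lemma 4.3 fails for $W$ with probability at most $3p^2$. Also $\mathbf E[\eta(W)]\le mp|W|$, so $\eta(W)>|W|/(128mZ)$ with probability at most $128m^2Zp$. Summing over descriptions and applying Lemma 4.3,
$$\Pr[S_j>t\mid T_j=t]\le\frac1m+131m^2Z^2p.$$

Finally, $\ln m>10.5$, so $\ln(50m)\le1.38\ln m$ and $\ln131\le\frac12\ln m$. Hence
$$\ln(131m^3Z^2)\le(5.52y+9.02)\ln m\le6.25\,y\ln m\le\frac{k^2}{4m},$$
and the second term is at most $1/m$. □

**Theorem 5.2.** *Let $m\ge2$. Given any plan of width $m$, the randomized list algorithm with a suitable $\lambda$ satisfies*
$$\Pr[S_j\le t]\ge(1-\varepsilon(m,n))\Pr[T_j\le t]\qquad\text{for all $j$ and all }t<\infty,$$
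*and earns at least $1-\varepsilon(m,n)$ times the value of the plan. In particular, this holds for the start times of any adaptive policy, and*
$$NONADAPT\ge(1-\varepsilon(m,n))\,ADAPT.$$

*Proof.* We may assume $\varepsilon(m,n)<1$. It suffices to show that, given any finite value of $T_j$ in the input plan, item $j$ is listed and starts by $T_j$ with probability at least $1-\varepsilon(m,n)$.

If the first term of $\varepsilon(m,n)$ is the minimum, use $\lambda=m-3k$ as in Theorem 5.1. The probability of failure is at most $3k/m+2/m\le15/y+5/m\le16/y$. Otherwise use $\lambda=m-\sqrt{2m\ln(mn)}$ and Lemma 3.2.

The last assertions follow from Lemma 3.1 and averaging over the random list. □

One might expect a margin near $\sqrt m$ to suffice in Theorem 5.1. In fact the exponent $2/3$ is correct.

**Proposition 5.1.** *Let $k=\lfloor m^{2/3}/8\rfloor$. For large $m$, there is an instance with a plan of width $m-k$ whose list starts some fixed item after its planned start with probability $1-o(1)$.*

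*Proof.* We build *blocks* $\mathcal B(h,A,a)$ for integers $h\ge0$ and $m/4+3kh\le A\le m-k$, and for real $a>0$. A block is a sequence of items with deterministic, nondecreasing planned starts, all at least $a$. It ends with a *group* of $2k$ items planned at a common time $t$, whose size is chosen later. The other items have planned ends at most $4t$. The width is at most $A$, whatever the size of the group.

Each block has a *failure* event, determined by its own sizes, with the following property. If $m-k-A$ items of size greater than $4t$ precede the block, then failure makes the whole group start after $t+a$.

For $h=0$, let $\ell=3ma$. Take $2(A-1)$ items planned at $a$, each of size $0$ or $\ell$ with equal probability. Follow them by $m$ items of size $3a$, planned back to back from $a$, and put $t=a+\ell$. Failure means that at least $A+k$ of the random items have size $\ell$. By (1), the $m$ short items then start at $\ell$ or later, so the group starts at $\ell+3a>t+a$ or later. By (3), failure has probability at least $e^{-40k^2/m}/15$.

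For $h\ge1$, take the following items in order:

- $k$ reserve items planned at $a$;
- $\mathcal B(h-1,A-k,7a)$, whose group is planned at $t_1$;
- $\mathcal B(h-1,A-3k,4t_1)$, whose group is planned at $t_2$;
- $A-2k$ items of size $2\sigma$ planned at $\sigma:=10t_2$;
- $2k$ short items of size $3a$ planned at $\sigma$;
- the new group, planned at $t=\sigma+3a$.

Choose the sizes of the reserve items and of the two earlier groups so that their planned ends equal $\sigma$. The block fails if either sub-block fails.

In that case, $(m-k-A)+2k+(A-2k)=m-k$ items ahead of the short items complete after $\sigma+7a$. The $k$ reserve items complete at $\sigma-a$ or later. We apply (1) three times. The first $k$ short items start no earlier than $\sigma-a$, the next $k$ no earlier than $\sigma+2a$, and the group no earlier than $\sigma+5a>t+a$.

Take $A=m-k$ and $h=\lfloor m/(6k)\rfloor$. There are $2^h$ independent blocks of height zero, and $2^he^{-40k^2/m}\to\infty$. □

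## 6. Computing the list in polynomial time.

Call an instance *explicit* if each size has finite support, each $r_j$ is a nonnegative combination of finitely many functions $\mathbf 1\{t\le d\}$, and all these data are listed as binary rationals. This includes multiple knapsack with explicitly given finite distributions.

There may be exponentially many possible start times. We generate the useful ones by rounding the values of a monotone dynamic program, in the spirit of Halman et al. [10].

**Theorem 6.1.** *For an explicit instance with $m\ge 2$ and rational $\delta\in(0,1)$, a random list with expected reward at least $(1-\delta)(1-\varepsilon(m,n))ADAPT$ can be generated in expected time polynomial in the input length and $1/\delta$.*

*Proof.* We may assume $m\le n$, since otherwise every item starts at zero. Let $w=\max_jr_j(0)\le ADAPT$, and assume $w>0$. By Theorem 5.2, it suffices to compute a plan of width $m$ and value at least $ADAPT-\delta w$.

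Put $\gamma=\delta w/(2n^2)$. Given prices $\pi\in[0,w]^n$, define $\Phi_0=0$ and, for $1\le i\le n$,
$$\Phi_i(t)=\gamma\left\lfloor\frac1\gamma\max\Big\{0,\ \max_j\big(r_j(t)-\pi_j+\mathbf E[\Phi_{i-1}(t+s_j)]\big)\Big\}\right\rfloor.$$
Each $\Phi_i$ is a nonincreasing, left-continuous step function that is eventually zero and has at most $nw/\gamma$ jumps. Each breakpoint is an input breakpoint minus a sum of at most $n$ sizes. So these functions can be computed in polynomial time.

Consider one machine with unlimited independent copies of the items. Start at time zero with $n$ steps left. At time $t$ with $i$ steps left, stop if $\Phi_i(t)=0$. Otherwise wait until the largest $t'$ with $\Phi_i(t')=\Phi_i(t)$, and run a copy of a maximizing item for $t'$. By induction, the expected reward minus price is at least $\Phi_n(0)$.

Let $z_{jt}$ be $m$ times the expected number of copies of $j$ started at $t$, and let $z_j=\sum_tz_{jt}$. Only breakpoints occur as start times, so $z$ can be computed by a forward recursion. It satisfies
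$$\sum_{j,t}z_{jt}\Pr[t\le u<t+s_j]\le m\qquad\text{for all }u.\tag{8}$$

On the other hand, $r_j(t)-\pi_j\le\Phi_i(t)-\mathbf E[\Phi_{i-1}(t+s_j)]+\gamma$ for all $i,j,t$. Summing this inequality along each knapsack of an adaptive policy gives $ADAPT\le\sum_j\pi_j+m(\Phi_n(0)+n\gamma)$. Therefore
$$\mathcal L(z,\pi):=\sum_{j,t}z_{jt}r_j(t)+\sum_j\pi_j(1-z_j)\ge ADAPT-\delta w/2.$$

Start with $\pi=0$ and repeat the following $I=\lceil16n^5/\delta^2\rceil$ times. Compute $z$, and replace each $\pi_j$ by the projection of $\pi_j-\theta(1-z_j)$ onto $[0,w]$, where $\theta=\delta w/(8n^4)$. If $q$ is a common denominator of the input probabilities, then $q^n$ is one for every $z$, so bit lengths remain polynomial.

The gradients have norm at most $2n^2$. By the regret bound for projected gradient descent [17], the average regret against any fixed $\pi$ is at most $nw^2/(2\theta I)+2\theta n^4\le\delta w/2$. Thus the average $\bar z$ satisfies (8), and $\mathcal L(\bar z,\pi)\ge ADAPT-\delta w$ for all $\pi\in[0,w]^n$. Minimizing over $\pi$,
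$$\sum_{j,t}\bar z_{jt}r_j(t)-w\sum_j(\bar z_j-1)^+\ge ADAPT-\delta w.$$
Set $\Pr[T_j=t]=\bar z_{jt}/\max\{1,\bar z_j\}$, and put the remaining probability on $\infty$. This scaling costs at most $w(\bar z_j-1)^+$ for item $j$, so the plan has the required value. □

## 7. A lower bound on the adaptivity gap.

Proposition 5.1 concerns the list of a particular plan. We now bound all lists.

**Theorem 7.1.** *There are constants $c_1,K>0$ with the following property. For all large $m$ and all $n\ge m^K$, some instance of stochastic multiple knapsack, with deterministic values and at most $n$ items, has*
$$\frac{ADAPT}{NONADAPT}\ge1+c_1\min\left\{\sqrt{\frac{\ln n}{m}},\ m^{-2/5}\right\}.$$

With Theorem 5.2, this shows that the gap over instances with at most $n$ items is $1+\Theta(\sqrt{\ln n/m})$ for large $m$ and $m^K\le n\le\exp(m^{1/5})$.

### 7.1. An instance with start deadlines.

We first let $r_j(t)=v_j\mathbf 1\{t\le\tau_j\}$. Item $j$ is *on time* if it starts by its *deadline* $\tau_j$. The *loss* is the total value of the other items. Lists are assumed to contain all items.

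**Lemma 7.1.** *Let $c=1/240$, let $D$ and $M$ be integers with $c^{-2}\le D\le M^{1/5}$, and put $\xi=\sqrt{D/M}$. There is an instance with at most $8M2^D$ items, positive deadlines, finitely supported sizes, values at most $2/M$, and total value in $[1,9]$, such that:*

*(a) On $M$ machines, an adaptive policy inserts only on-time items and has expected loss at most $2/\sqrt M$. This holds even if the machines are preloaded up to the smallest deadline.*

*(b) On $M+\lfloor c\xi M\rfloor$ machines, every list has loss at least $c\xi$ with probability at least $1/2$.*

The instance is a binary tree. Each leaf has a small chance of creating a delay, and each internal node passes on a delay from either child.

*Proof.* Let $g=\lfloor M/(2D)\rfloor$. We will use $\xi\le D^{-2}$ and $D\xi M\le M/D\le3g$.

*The construction.* Take a complete binary tree of height $D$, in postorder: left subtree, right subtree, root. The $i$th node $w$ has scale $\sigma_w=(100M)^i$. It also has a *group* $G_w$ of $g$ items with a common deadline $t_w$.

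Let $H_w$ be the union of the groups of the left siblings of $w$ and of its ancestors. Put $M_w=M-|H_w|\ge M/2$.

- A leaf $w$ has $2M_w$ *coins* with deadline $\sigma_w$. Each has size $0$ or $\ell_w=20M\sigma_w$ with equal probability, and is *long* in the latter case. The leaf also has $4M$ *short* items with size $3\sigma_w$ and deadline $(1+12M)\sigma_w$. Put $t_w=\sigma_w+\ell_w$.
- An internal node $w$, with left child $v$ and right child $v'$, has $M_w-g$ *fillers* with size $3\sigma_w$ and deadline $\sigma_w$. Put $t_w=\sigma_w+2t_v$. The items of $G_v$ have size $t_w-t_v$, and those of $G_{v'}$ have size $\sigma_w-t_{v'}$.

The items of the root's group have size three times their deadline.

If $v$ precedes $w$, then $4t_v\le\sigma_w$. It follows that all items of $G_w\cup H_w$ have size at least $3t_w$. Let $\delta_w$ be the scale of the leftmost leaf in the subtree of $w$, so that $\delta_w\le t_w$.

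Let $A_w$ consist of $G_w$, $H_w$, the coins, short items and fillers of $w$, and the groups of its children. Put $\omega_w=2^{-D}$ for a leaf and $\omega_w=2^{-\mathrm{depth}(w)}/D$ otherwise. Define
$$v_j=\frac1M\sum_{w:\,j\in A_w}\omega_w.$$
We have $4M\le|A_w|\le7M$ at leaves and $|A_w|\le2M$ elsewhere. The stated bounds on values and on the number of items follow.

*Proof of (a).* We describe a schedule with idle time, which can be deleted. Process the nodes in order. At time $\sigma_w$, the only earlier items still running are those of $H_w$ and, if $w$ is internal, those of its left child's group $G_v$.

At an internal node, start the fillers at $\sigma_w$, and start $G_w$ at $t_w$ on the machines of $G_v$.

At a leaf, run the short items consecutively on one free machine from time $\sigma_w$. Start coins at $\sigma_w$ on the other $M_w-1$ free machines, until each has a long coin or the coins run out. Then start $G_w$ at $t_w$.

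Only coins are lost. Whether a coin is lost is independent of its own size. So if $Y_w$ counts the long coins at leaf $w$, the expected number lost there is $2\mathbf E[(Y_w-M_w+1)^+]\le2\sqrt M$. Each coin has value $2^{-D}/M$, which proves (a).

*Proof of (b).* Let $\kappa=\lfloor c\xi M\rfloor$. Suppose that some list has loss below $c\xi$ with probability greater than $1/2$.

For a leaf, put $e_w=(M_w-Y_w)^+$. Its mean is at most $\sqrt M/2$. By Markov's inequality, we can fix a *reference outcome* with loss below $c\xi$ in which the average of $e_w$ over the leaves is at most $\sqrt M$. We use this outcome only to learn about the order of the list.

Call an item *punctual* if it is on time in the reference outcome. Let $u_w$ count the items of $A_w$ that are not punctual. Put $d_w=\kappa+u_w+e_w$, where $e_w$ takes its reference value at leaves and is zero elsewhere.

The reference loss equals $\sum_w\omega_wu_w/M$, and $\sqrt M\le c\xi M$. So for a uniformly random leaf $w$, the mean of $d_w$ is at most $3c\xi M$. The sum of $d_v$ over its proper ancestors has mean at most $2cD\xi M$. By Markov's inequality, at least half of the leaves satisfy
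$$d_w\le12c\xi M,\qquad\sum_{v\text{ on the path from }w\text{ to the root}}d_v\le20cD\xi M\le g/4.\tag{9}$$
Call these leaves *exposed*.

Now draw a fresh outcome. Let $b_w$ count the punctual items of $G_w$ that start after $t_w+\delta_w$ in it. We will use a simple fact. In any outcome, the items that start by a time $\theta$ form a prefix of the list, and at most $M+\kappa$ of them have size greater than $\theta$.

**Claim 1.** *If $w$ is an exposed leaf and at least $M_w+d_w$ of its punctual coins are long in the fresh outcome, then $b_w\ge g-d_w$.*

Let $P\subseteq P'$ be the prefixes that start by $\sigma_w$ and by $(1+12M)\sigma_w$ in the reference outcome. At most $M+\kappa$ short items of $w$ lie in $P$. So at least $3M-d_w\ge M+\kappa$ of them lie in $P'\setminus P$.

In the reference outcome, $H_w$ and the long coins of $w$ comprise at least $M-e_w$ items. The punctual ones lie in $P'$. They and the items of $G_w$ all have size greater than $(1+12M)\sigma_w$. By the fact above, at least $g-d_w$ punctual items of $G_w$ follow $P'$.

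In the fresh outcome, $P$ contains at least $(M-M_w-u_w)+(M_w+d_w)\ge M+\kappa$ items of size at least $\ell_w$. By (1), the short items in $P'\setminus P$ start at $\ell_w$ or later. By (1) again, all items after $P'$ start no earlier than $\ell_w+3\sigma_w>t_w+\delta_w$. This proves Claim 1.

**Claim 2.** *If $w$ has left child $v$ and right child $v'$, then $b_w\ge\max\{b_v,b_{v'}\}-2d_w$.*

Let $P$ be the prefix that starts by $\sigma_w$ in the reference outcome. It contains the punctual items among $H_w$, $G_v$, $G_{v'}$, and the fillers of $w$. The fillers, $H_w$, and $G_v$ together comprise $M$ items of size greater than $\sigma_w$. As before, at least $g-d_w$ punctual items of $G_w$ follow $P$.

Put $\theta=t_w+\delta_w$ and $b=\max\{b_v,b_{v'}\}$. The fillers and the items of $H_w\cup G_w$ have size greater than $\theta$. The items counted by $b_v$ complete after $\theta$, since $\delta_v=\delta_w$. Those counted by $b_{v'}$ complete after $\sigma_w+\delta_{v'}\ge\sigma_w+4t_v\ge\theta$.

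Thus the $i$th punctual item of $G_w$ after $P$ has at least $M-g-u_w+b+i-1$ predecessors that complete after $\theta$ in the fresh outcome. By (1), it starts after $\theta$ once $i>g+d_w-b$. This proves Claim 2.

For an exposed leaf, apply (3) to $2(M_w-d_w)$ of its punctual coins, with deviation $2d_w$. The hypothesis of Claim 1 holds with probability at least
$$\tfrac1{15}e^{-128d_w^2/M}\ge\tfrac1{15}e^{-0.32D}\ge\tfrac1{15}2^{-D/2}.$$
These events are independent, and there are at least $2^{D-1}$ exposed leaves. So with probability greater than $1/2$, one of the events occurs.

The two claims and (9) then show that at least $g/2$ items of the root's group are late. The loss is at least $g/(2MD)\ge\xi/6>c\xi$. This contradicts our assumption on the list. □

### 7.2. Enforcing deadlines with unit capacities.

We give each item a rare large size that fits exactly when the item is on time.

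*Proof of Theorem 7.1.* Let $D=\lfloor\min\{\log_2(n/m^2),(m/2)^{1/5}\}\rfloor$. By taking $K$ and then $m$ large, we can make $D/\ln m$ exceed any given constant. Put
$$R=\lfloor\sqrt m\rfloor,\qquad h=\sqrt m/4,\qquad\rho=2\sqrt{m\ln m},\qquad M_r=\lfloor m-rh-\rho\rfloor\ge m/2\quad(1\le r\le R).$$

*Phase $r$* is a copy of the instance of Lemma 7.1 with $M=M_r$. Scale its values to numbers $q_j<1$ with sum $h$. Let $\theta_r$ be the largest deadline plus the largest size in phase $r$, and put $\theta_0=0$. Scale time in each phase so that all its deadlines and nonzero sizes exceed $\theta_{r-1}$, and so that $\theta_R<1/2$.

In the knapsack instance, item $j$ has value $q_j$. Independently with probability $q_j$ it *jumps*, taking size $1-\tau_j$ in place of its original size. There are also $m$ *closing* items of value $m-1$, each with size 0 with probability $1/m$ and size 2 otherwise.

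*An adaptive policy.* Run the policy of Lemma 7.1(a) for each phase in turn, on $M_r$ knapsacks in which no item has jumped. Every inserted item is on time, so it fits. After a jump, retire that knapsack and replace it with a spare one. Continue as if the item had a size drawn from its original distribution. If the spares run out, abandon the phases. Finally, put a closing item in each of the $m$ knapsacks.

The spares run out only if, for some $r$, more than $rh+\rho$ items of the first $r$ phases jump. By (2), this has probability at most $R/m^2$. Hence, for large $m$,
$$ADAPT\ge m+Rh-\sqrt m.\tag{10}$$

*An arbitrary list.* Let $X=\sum_jq_j\mathbf 1\{S_j>\tau_j\}$, summed over all phases. Consider a closing item, or a phase item that starts late. Its expected reward is at most the probability that it takes a load from at most 1 to more than 1. This happens at most $m$ times in all. So the list earns at most
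$$m+Rh-\mathbf E[X].\tag{11}$$

We show that $\mathbf E[X]=\Omega(\sqrt{Dm})$. Put $\Delta=c\sqrt{Dm/2}$. We may assume $\mathbf E[X]\le\Delta/32$, so $\Pr[X>\Delta/4]\le1/8$.

Fix $r$, and let $J$ count the items of earlier phases that are on time and jump. The difference between $J$ and $\sum q_j\mathbf 1\{S_j\le\tau_j\}$, summed over those phases, is a sum of martingale differences in list order. Its variance is at most $m/4$. By Chebyshev's inequality, it is below $-\Delta/4$ with probability at most $1/8$.

So with probability at least $3/4$, we have $J\ge(r-1)h-\Delta/2$. Since $h+\rho+3\le\Delta/2$, this implies
$$J+m'>m,\qquad\text{where } m'=M_r+\lfloor c\sqrt{DM_r}\rfloor.\tag{12}$$

Let $\hat S_j$ be the start times when phase $r$ is run alone on $m'$ machines, in the induced order and with its original sizes. We claim that (12) implies $S_j\ge\min\{\hat S_j,\frac12\}$ throughout phase $r$.

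Otherwise take the first violating item $j$. By (1) and the choice of $j$, some $m'$ earlier items of phase $r$ start by $S_j<\frac12$ and complete after $S_j$. They lie in distinct knapsacks. Their sizes are positive and hence exceed $\theta_{r-1}$.

The $J$ jumping items also lie in distinct knapsacks. None of the $m'$ items precedes one of them in its knapsack, since that would make it late. None follows one, since it would then start after $\frac12$. So $J+m'\le m$, contradicting (12).

By Lemma 7.1(b), phase $r$ therefore contributes at least $c\sqrt{D/m}\cdot h/9$ to $X$ with probability at least $1/4$. Summing over $r$ gives $\mathbf E[X]=\Omega(\sqrt{Dm})$. Now (10) and (11) give a ratio of $1+\Omega(\sqrt{D/m})$. The instance has at most $m^22^D\le n$ items. □

## 8. The ordered adaptive and fixed-assignment models.

We close by varying what a list may do. In the *ordered adaptive* model of [5], the order is fixed but items may be skipped. Delays then need not spread, and the concentration argument used for reusable resources [6] applies.

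**Proposition 8.1.** *For $m\ge2$, some list with skipping earns at least $\big(1-\sqrt{2\ln m/m}-1/m\big)ADAPT$.*

*Proof.* Apply the randomized list algorithm with $\lambda=m-\sqrt{2m\ln m}$ to a plan from Lemma 3.1. Skip $j$ if the least load exceeds $T_j$. Every inserted item then completes by its planned end. So $j$ is skipped only if $m$ predecessors have planned ends after $T_j$. By (2), this has probability at most $1/m$, given $T_j$. □

By Theorem 7.1, no list without skipping can guarantee this rate.

In the *fixed-assignment* model, each knapsack receives its own list in advance. Here the gap does not tend to one.

**Example 1.** Let $m$ be even and let all values be one. There are $m$ items of size $0.4$ or $0.45$ with equal probability, $m/2$ items of size $0.55$, and $m/2$ of size $0.6$. An adaptive policy puts one random item in each knapsack and then matches the rest to them. It earns $2m-O(\sqrt m)$.

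In a fixed assignment, only the first two items of a knapsack can fit. Suppose that $a$ items are outside these positions. Then at most $a$ items are alone in a knapsack, so at least $m/2-2a$ items of size $0.6$ are paired. Each of these costs at least $1/2$ in expectation. The expected loss is at least $a+(m/2-2a)/2=m/4$, so the ratio is at least $8/7-o(1)$.

## 9. Conclusion.

With many identical knapsacks and independent sizes, sending each item of a fixed list to the emptiest knapsack captures almost all the benefit of adaptivity. The worst-case loss lies between $\Omega(m^{-2/5})$ and $O((\ln m/m)^{1/3})$, and its exact order remains open. By Proposition 5.1, a better exponent in the upper bound cannot come from reducing the uniform margin in Theorem 5.1. A natural next step is to let the margin vary over time.
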